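# The Cube-Root Barrier for Truncated Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

Truncating a convex loss makes a margin-based classifier robust, and enough truncation makes its multicategory version Fisher-consistent. We ask how the truncation location affects the rate of linear learning when the Bayes rule is linear and the class densities are smooth. Under mild conditions, among all truncated convex losses and all numbers of classes, exactly one machine improves on the excess risk $n^{-2/3}$ for every such problem. It is the binary support vector machine with the hinge loss truncated at $-1$, and it attains $n^{-4/5}$. On generic problems, ψ-learning and every Fisher-consistent truncated machine with three or more classes are held to $n^{-2/3}$, even if an oracle picks the tuning parameter after seeing the data. For bounded tuning parameters the lower bound covers all fixed points of the d.c. algorithm. We then show that truncating a different multicategory hinge loss restores the rate $n^{-4/5}$ for any number of classes.

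KEY WORDS: Cube-root asymptotics; d.c. algorithm; Fisher consistency; Multicategory classification; Smoothed maximum score; Truncation.

## 1. INTRODUCTION

The robust support vector machine (RSVM) of Wu and Liu (2007) applies the truncated hinge loss $T_s(t)=\min\{(1-t)_+,1-s\}$, $s\le0$, to the generalized functional margin. The case $s=0$ is essentially ψ-learning (Shen, Tseng, Zhang, and Wong 2003; Liu and Shen 2006). With $k>2$ classes, Wu and Liu proved that $T_s$ is Fisher-consistent exactly when $s\ge-1/(k-1)$, and they found the corresponding threshold for other convex losses. On numerical grounds they recommended $s=-1/(k-1)$.

This leaves two questions.

- With two classes every $s\le0$ is Fisher-consistent. Does anything single out $s=-1$?
- With more classes, Fisher consistency forces $s$ toward 0. What does this cost?

In this article we show that both answers concern the exponent in the convergence rate. A truncated loss is the 0–1 loss smoothed by a kernel, and the inverse norm of the fitted coefficients serves as the bandwidth. Consistency requires the origin to lie at or below the $1/k$ quantile of the kernel. A fast rate requires the origin to be its mean. Convexity makes the kernel nonincreasing on its support, so both requirements can hold only when $k=2$ and the kernel is uniform.

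The closest earlier work concerns the maximum score estimator. Minimizing the training error estimates a smooth linear boundary at rate $n^{-1/3}$, which corresponds to excess risk $n^{-2/3}$ (Kim and Pollard 1990; Mohammadi and van de Geer 2005). Horowitz (1992) obtained $n^{-2/5}$ by smoothing with a second-order kernel. Feng, Ning, and Zhao (2022) developed this approach in high dimensions and observed that the rectangular kernel gives a ramp loss. Chen, Gao, and Wen (2025) reached the same rates through a nonparametric first stage. The smoothed-loss results use a centered kernel and an externally chosen bandwidth. The RSVM chooses its own bandwidth, and its kernel is usually not centered.

For ψ-learning, upper bounds on the risk were given by Shen et al. (2003), Liu and Shen (2006), and Shen and Wang (2007). Convex surrogates converge at rate $n^{-1/2}$ (Koo, Lee, Kim, and Park 2008), but their limit is the Bayes rule only under further distributional conditions (Chang, Park, and Yan 2026; Liu, Liu, Sasaki, and Wan 2026). We know of no earlier lower bound covering the whole regularization path of a truncated machine, and no earlier characterization of the truncated losses that beat the cube root.

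Section 2 gives the setting and the main results. Section 3 introduces a multicategory loss that avoids the barrier. Section 4 gives examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. METHODOLOGY

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$. Write $\tilde x=(x,1)$ and $\mathbb R^k_0=\{u\in\mathbb R^k:\sum_ju_j=0\}$, and let $|\cdot|$ be the Euclidean norm of a vector or matrix. A linear decision function is $f(x)=\Theta\tilde x=Wx+b$, where the columns of $\Theta=(W,b)$ lie in $\mathbb R^k_0$. It predicts $\arg\max_jf_j(x)$, with ties broken in a fixed way. Its excess risk $\mathcal E(\Theta)$ is its error probability minus the Bayes error $R^*$. We study the problem

$$\min_\Theta\ \tfrac12|W|^2+C\sum_{i=1}^nL(f(x_i),y_i).\tag{1}$$

### 2.1 Truncated Losses as Smoothing Kernels

Let $m(u,y)=u_y-\max_{j\ne y}u_j$ be the generalized functional margin. Let $\ell:\mathbb R\to[0,\infty)$ be convex and nonincreasing, with $\ell(0)>0$ and $\int_0^\infty t\ell(t)\,dt<\infty$. The hinge, logistic, and exponential losses qualify. Fix $s\le0$ and rescale so that $\ell(s)=1$. By a *truncated loss* we mean

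$$L(u,y)=\min\{\ell(m(u,y)),1\}=1-F(m(u,y)).$$

Here $F$ is the distribution function of a random variable $\xi$ with finite variance. Its density $\kappa$ equals $-\ell'$ on $(s,\infty)$, where it is bounded and nonincreasing, and vanishes elsewhere. We take $\kappa$ left-continuous and put $\mu=E\xi$.

In this notation, Theorem 1 of Wu and Liu (2007) says that for $k>2$, when $\ell'(0)$ exists, $L$ is Fisher-consistent if and only if $F(0)\le1/k$.

**Proposition 1.** If $F(0)\le1/k$, then

$$F(t)+(k-1)F(-t)\le1\qquad\text{for all }t\ge0,\tag{2}$$

and $\mu\ge0$. In that case $\mu=0$ if and only if $k=2$ and $L$ is $T_{-1}$ up to a rescaling of the two axes.

Problem (1) is usually solved by the d.c. algorithm (An and Tao 1997). Replace $\ell$ on $(-\infty,s)$ by its right tangent at $s$. This does not change $L$, and it leaves the hinge loss as it is. With $A(u,y)=\ell(m(u,y))$, we have $L=A-(A-1)_+$, a difference of convex Lipschitz functions. Call $\Theta$ a *critical point* if

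$$\tfrac12|W|^2+C\sum_iA(f(x_i),y_i)\qquad\text{and}\qquad C\sum_i\{A(f(x_i),y_i)-1\}_+$$

have a common subgradient at $\Theta$. All local minimizers of (1), and all fixed points of the d.c. algorithm, are critical points.

### 2.2 Problems With a Linear Bayes Rule

Let $g_j(x)$ be the joint density of $X=x$ and $Y=j$. We call the problem *regular* if the following conditions hold.

- **(R1)** Each $g_j$ is twice continuously differentiable. It and its derivatives of orders 1 and 2 are bounded by $Ke^{-|x|/K}$ for some $K$.
- **(R2)** There is $\Theta_0=(W_0,b_0)$, with $W_0$ of rank $k-1$ and $|W_0|=1$, such that $g_j\ge g_l$ on $D_j=\{x:m(\Theta_0\tilde x,j)>0\}$ for all $l\ne j$.
- **(R3)** On some open ball $B$ centered at a zero of $\Theta_0\tilde x$, these inequalities are strict, every $g_j$ is positive, and $\nabla(g_j-g_l)\ne0$ for $j\ne l$.

Thus $\Theta_0$ is a Bayes rule, and no parametric form is imposed on the class probabilities. Gaussian classes with a common covariance and affinely independent means are regular.

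Let $\mathcal T$ be the space of coefficient matrices $\theta=(\theta_W,\theta_b)$ with $\langle\theta_W,W_0\rangle=0$. Its dimension is $p=(k-1)(d+1)-1$. We assume throughout that $d\ge k-1$ and $p\ge3$. The second assumption excludes only $k=2$ with $d\le2$.

Every $\Theta$ with $\langle W,W_0\rangle>0$ has a unique representation

$$\Theta=(\Theta_0+\theta)/h,\qquad\theta\in\mathcal T,\ h>0.$$

The classifier depends only on $\theta$, and $h$ is the bandwidth. Put $f^\theta(x)=(\Theta_0+\theta)\tilde x$ and $M_\theta=m(f^\theta(X),Y)$. Let $\dot M_\theta$ be the gradient of $M_\theta$ in $\theta$, and let $\rho(t;\theta)$ be the density of $M_\theta$. Define

$$a=\nabla_\theta\rho(0;0),\qquad\bar S(h)=E[\kappa(M_0/h)\dot M_0],\qquad\bar S(\infty)=\lim_{h\to\infty}\bar S(h).$$

A regular problem is *generic* for $L$ if $a\ne0$ and $\bar S(h)\ne0$ for all $h\in(0,\infty]$. This excludes accidental cancellation of the smoothing bias, which can occur in symmetric problems. Each requirement excludes $p$ simultaneous equations in at most one unknown, and an arbitrarily small perturbation makes both hold.

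**Proposition 2.** For every regular problem there are nonnegative, smooth, compactly supported functions $\varphi_0,\varphi_1,\varphi_2$ with the following property. For $(c_0,c_1,c_2)\in(0,\infty)^3$, the densities proportional to

$$g_j+c_0\varphi_0+1\{j=1\}(c_1\varphi_1+c_2\varphi_2)$$

define a regular problem with the same Bayes rule. For any given truncated loss, this problem is generic for almost every $(c_0,c_1,c_2)$.

### 2.3 Theoretical Properties

Fix any $\bar C<\infty$. Let $\mathcal A_n$ consist of all global minimizers of (1) for all $C>0$, together with all critical points for all $C\le\bar C$.

**Theorem 1.** Let $L$ be a truncated loss with $\mu\ne0$, and let the problem be regular.

a. If the problem is generic, then
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ P\Big(\inf_{\Theta\in\mathcal A_n}\mathcal E(\Theta)\le\epsilon n^{-2/3}\Big)=0.$$

b. If $F(0)\le1/k$ and $C=C_n$ is bounded away from 0, then a global minimizer $\hat\Theta$ exists with probability tending to 1, and $\mathcal E(\hat\Theta)=O_P(n^{-2/3})$.

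The infimum in part a is inside the probability. The bound therefore applies to cross-validation, to an unlimited tuning set, and, for $C\le\bar C$, to any number of restarts of the d.c. algorithm.

The proof separates three ranges of bandwidth. For $h\gg n^{-1/3}$, the off-center kernel causes a bias of order $h$. For $h\ll n^{-1/3}$, the machine behaves like training error minimization. In between, an oracle might hope to cancel bias against noise. That would require a Gaussian curve in $\mathbb R^p$ to pass through a prescribed point, which has probability 0.

One can center the kernel by truncating less. The next result shows that consistency is then lost, even for $k=2$, where Fisher consistency still holds.

**Theorem 2.** Suppose that $F(0)>1/k$. Then there are regular generic problems with $R^*>1-F(0)$. For each of them there is $c>0$ such that, with probability tending to 1, every global minimizer for every $C>0$ has excess risk at least $c$.

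Together with Theorem 3 below, these results give the characterization announced in the abstract.

**Corollary 1.** For a truncated loss, the following are equivalent.

a. On every regular problem, some choice of $C$ gives a global minimizer with excess risk $o_P(n^{-2/3})$. The choice may depend on both the sample and the distribution.

b. $k=2$, and the loss is $T_{-1}$ up to a rescaling of the two axes.

## 3. A MULTICATEGORY LOSS WITHOUT THE BARRIER

### 3.1 The Projection Loss

By Corollary 1, no choice of $\ell$ and $s$ helps when $k>2$. We therefore change the way in which the classes are compared. Let

$$\tau(u)=\max_{\emptyset\ne J\subset\{1,\dots,k\}}\frac{\sum_{j\in J}u_j-1}{|J|},\qquad A(u,y)=1+\tau(u)-u_y.$$

This $A$ is the multicategory hinge loss of Fathony, Liu, Asif, and Ziebart (2016) and Duchi, Khosravi, and Ruan (2018). The Euclidean projection of $u$ onto the probability simplex, called sparsemax by Martins and Astudillo (2016), is $\pi_j(u)=(u_j-\tau(u))_+$. Truncating $A$ at height 1 therefore gives the *projection loss*

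$$L(u,y)=\min\{A(u,y),1\}=1-\pi_y(u).$$

It is Fisher-consistent, because its conditional risk is minimized exactly when $\pi(u)$ is concentrated on the most likely classes. Its sum over $y$ is constant, so it is symmetric in the sense of Ghosh, Kumar, and Sastry (2017).

A coordinate at least 1 below the largest receives no weight. Consequently,

$$\begin{aligned}L(u,y)&=1\{m(u,y)\le0\}&&\text{if }|m(u,y)|\ge1,\\ L(u,y)&=\tfrac12T_{-1}(m(u,y))&&\text{if at most two coordinates exceed }\max_ju_j-1.\end{aligned}\tag{3}$$

For $k=2$ we thus recover the RSVM with $s=-1$.

Let $V$ be the Hessian of $\theta\mapsto\mathcal E(\Theta_0+\theta)$ at 0, and let $\Sigma=\lim_{t\downarrow0}t^{-1}E[\dot M_0\dot M_0^T;\,0<M_0<t]$. Both are positive definite by Lemma A.2.

**Theorem 3.** Use the projection loss on a regular problem with any $k\ge2$. Suppose that $nC\to\infty$ and $C=o(n^{1/3})$. With probability tending to 1, a global minimizer $\hat\Theta=(\Theta_0+\hat\theta)/\hat h$ exists. Moreover, $(nC)^{1/4}\hat h$ converges in probability to a positive constant, and

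$$\mathcal E(\hat\Theta)=O_P\big((nC)^{-1}+C^{1/4}n^{-3/4}\big).$$

If also $n^{1/5}C\to\infty$, then $(n\hat h)^{1/2}\hat\theta$ converges in law to $N(0,\tfrac12V^{-1}\Sigma V^{-1})$.

With fixed $C$, the excess risk is of exact order $n^{-3/4}$. With $C\asymp n^{-1/5}$ it is $O_P(n^{-4/5})$. For two classes this is the rate of Horowitz (1992). Theorem 3 adds that the ridge penalty selects the bandwidth, and that the rate persists where three or more classes meet.

### 3.2 Algorithm

The projection loss is again of the form $A-(A-1)_+$, so the d.c. algorithm applies. At the current iterate, let $J_i$ be the support of $\pi(f(x_i))$. Put $\beta_{ij}=0$ if $y_i\in J_i$, and $\beta_{ij}=1\{j\in J_i\}/|J_i|-1\{j=y_i\}$ otherwise. Since $\tau(u)$ is the least $\tau$ with $\sum_j(u_j-\tau)_+\le1$, the next iterate solves the quadratic program

$$\min_{\Theta,\tau,z}\ \tfrac12|W|^2+C\sum_i\Big\{\tau_i-f_{y_i}(x_i)-\sum_j\beta_{ij}f_j(x_i)\Big\}$$

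subject to $z_{ij}\ge0$, $z_{ij}\ge f_j(x_i)-\tau_i$, and $\sum_jz_{ij}\le1$.

## 4. EXAMPLES

### 4.1 The Truncated Hinge Loss

For $T_s$, the variable $\xi$ is uniform on $[s,1]$. Hence $F(0)=-s/(1-s)$ and $\mu=(1+s)/2$. The recommended value $s=-1/(k-1)$ gives $\mu=(k-2)/(2k-2)$. This is the smallest mean compatible with consistency, and it vanishes only for $k=2$.

*Table 1. Excess risk of linear learning on regular problems, with the best tuning*

| Loss | Classes | Excess risk |
|---|---|---|
| $T_s$, $s<-1/(k-1)$ | $k\ge2$ | Bounded away from 0 on some problems |
| $T_s$, $-1/(k-1)\le s\le0$, $s\ne-1$ | $k\ge2$ | Exact order $n^{-2/3}$ on generic problems |
| $T_{-1}$ | $k=2$ | $O_P(n^{-4/5})$ |
| Projection loss | $k\ge2$ | $O_P(n^{-4/5})$ |

### 4.2 Two Gaussian Classes

Take two Gaussian classes in $\mathbb R^d$, $d\ge3$, with distinct means, a common covariance, and unequal priors. Let $-1<s\le0$. The joint densities of $t=f^0_1(X)-f^0_2(X)$ and the two labels are a common multiple of $\exp\{\pm\alpha t-\beta(t-t_0)^2\}$, where $\alpha,\beta>0$ and $t_0\ne0$. The intercept component of $\bar S(h)$ is therefore a fixed positive multiple of

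$$\int_{sh}^he^{\alpha t-\beta t^2}\sinh(2\beta t_0t)\,dt.$$

Pairing $t$ with $-t$ shows that this integral has the sign of $t_0$ for all $h\in(0,\infty]$. As $h\to0$ it is asymptotic to $\beta t_0(1-s^2)h^2$, so $a\ne0$ by (A.2) below.

The problem is thus generic. In this standard model, no tuning of ψ-learning, or of any $T_s$ with $s>-1$, matches the rate of $T_{-1}$ with $C=1$.

## 5. DISCUSSION

The preference for $s=-1$ in binary problems has a theoretical counterpart in the convergence rate. With three or more classes, the truncation that produces Fisher consistency also removes this advantage. The conflict comes from applying a scalar truncated loss to the generalized margin, and the projection loss avoids it.

Our results concern linear learning with the $L_2$ penalty in fixed dimension. They assume smooth densities, whereas the class probabilities in the simulations of Wu and Liu (2007) jump at the boundary. Our upper bounds are for global minimizers, and we have not shown that the d.c. algorithm reaches them.

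## APPENDIX: PROOFS

Below, $K$ and $c$ are positive constants that may change from line to line, and $r>0$ is a small fixed radius. We write $P_n$ for the empirical measure, $\lambda=1/(nC)$, and $(\theta,h)$ for $(\Theta_0+\theta)/h$. Put

$$L_{\theta,h}=L(f^\theta(x)/h,y),\qquad L_{\theta,0}=1\{M_\theta\le0\},\qquad R_h(\theta)=PL_{\theta,h}.$$

After division by $nC$, the objective is

$$Q(\theta,h)=\frac{\lambda(1+|\theta_W|^2)}{2h^2}+P_nL_{\theta,h}.$$

The score is $S_{\theta,h}=-h\nabla_\theta L_{\theta,h}$, so that $PS_{\theta,h}=-h\nabla R_h(\theta)$. For a truncated loss we take $S_{\theta,h}=\kappa(M_\theta/h)\dot M_\theta$, resolving ties between competing classes by the smallest index. For the projection loss we set $S_{\theta,h}=0$ on the finitely many hyperplanes that carry its kinks, and we put $\mu=0$ and $\kappa=\frac121_{(-1,1]}$.

Let $e_y\in\mathbb R^k_0$ be the $y$th unit vector minus $k^{-1}(1,\dots,1)$. We call $\bar D_j\cap\bar D_l$ a *face*. By continuity, $g_j=g_l$ on it. The lemmas concern regular problems and cover both kinds of loss unless stated otherwise.

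### Proof of Proposition 1

If $t>-s$, then $F(-t)=0$ and (2) is clear. Otherwise, concavity of $F$ on $[s,\infty)$ gives

$$F(t)+(k-1)F(-t)\le kF(-(k-2)t/k)\le kF(0)\le1.$$

Hence $\mu=\int_0^\infty\{1-F(t)-F(-t)\}\,dt\ge0$.

Equality forces $F(t)+F(-t)=1$ for all $t$. Then $F(0)=1/2$, so $k=2$ and $s<0$. Also $\kappa$ is even almost everywhere, supported on $[s,-s]$, and nonincreasing there, so it is uniform. The converse is immediate. ∎

### Auxiliary Lemmas

**Lemma A.1.** For $|\theta|\le r$, the functions $\rho(t;\theta)$ and $R_h(\theta)$ are twice continuously differentiable in $(t,\theta)$ and in $\theta$, respectively. Their derivatives are bounded, uniformly in $h\ge0$. Uniformly for $|\theta|\le r$ and $h\le1$,

$$\begin{aligned}R_h(\theta)&=R_0(\theta)+h\mu\rho(0;\theta)+O(h^2),\\ \nabla R_h(\theta)&=\nabla R_0(\theta)+h\mu\nabla_\theta\rho(0;\theta)+O(h^2).\end{aligned}\tag{A.1}$$

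For the projection loss, $R_h(0)-R^*\sim c_*h^2$ as $h\to0$, with $c_*>0$.

*Proof.* Choose a linear map $z$ such that $x\mapsto(f^0(x),z(x))$ is an affine bijection onto $\mathbb R^k_0\times\mathbb R^{d-k+1}$. For $|\theta|\le r$, the map $x\mapsto(f^\theta(x),z(x))$ is also a bijection, and its inverse is smooth in $\theta$. Change variables and integrate out $z$. By (R1), the joint density $q_y(u;\theta)$ of $(f^\theta(X),Y)$ is $C^2$ in $(u,\theta)$, and it and these derivatives are bounded by $Ke^{-|u|/K}$. The smoothness of $R_h$ follows from

$$R_h(\theta)=\sum_y\int L(u/h,y)q_y(u;\theta)\,du$$

and the analogous formula for $h=0$.

For fixed $y$, each $u$ is uniquely $v+te_y$ with $m(v,y)=0$, and then $t=m(u,y)$. In these coordinates $du=\nu_y(dv)\,dt$, where $\nu_y$ is a multiple of surface measure on $\{m(\cdot,y)=0\}$. Therefore

$$\rho(t;\theta)=\sum_y\int q_y(v+te_y;\theta)\,\nu_y(dv),$$

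which has the stated smoothness. For a truncated loss, $R_h(\theta)-R_0(\theta)=E\int_0^{h\xi}\rho(t;\theta)\,dt$. Since $E\xi^2<\infty$, this gives (A.1).

For the projection loss, (3) gives

$$R_h(\theta)-R_0(\theta)=h\sum_y\int\!\!\int_{-1}^1\big[1\{t>0\}-\pi_y(v/h+te_y)\big]\,q_y(v+hte_y;\theta)\,dt\,\nu_y(dv).$$

Suppose that only two coordinates of $v$ exceed $\max_jv_j-h$. Then $\pi_y=(1+t)/2$, so the bracket is odd in $t$ and the inner integral is $O(he^{-|v|/K})$. The integral of $e^{-|v|/K}$ over the remaining $v$ is $O(h)$. The same argument applies to $\nabla_\theta q_y$, which proves (A.1).

Finally, let $j(v)$ be the class tied with $y$ at $v$, and take $\theta=0$. Since $\sum_y\pi_y=1$,

$$R_h(0)-R^*=h\sum_y\int\!\!\int_{-1}^0\pi_y(v/h+te_y)\,(q_{j(v)}-q_y)(v+hte_y)\,dt\,\nu_y(dv).$$

We have $q_{j(v)}(v)=q_y(v)$. Dividing by $h^2$ and using dominated convergence gives the limit

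$$c_*=\frac1{12}\sum_y\int\partial_{e_y}(q_y-q_{j(v)})(v)\,\nu_y(dv).$$

This is an integral over the faces of transversal derivatives of $g_y-g_j$. These derivatives are nonnegative by (R2) and positive in $B$ by (R3). ∎

**Lemma A.2.**

a. For each $r'>0$ there is $c>0$ such that $\mathcal E(\Theta)<c$ implies $\Theta=(\theta,h)$ with $|\theta|\le r'$.

b. For $|\theta|\le r$, we have $c|\theta|^2\le R_0(\theta)-R^*\le K|\theta|^2$. In particular, $\nabla R_0(0)=0$ and $V$ is positive definite.

c. The measure $E[\dot M_0\dot M_0^T;M_0\in dt]$ has a bounded continuous density, and its value $\Sigma$ at 0 is positive definite.

*Proof.* We first note a rigidity property. Suppose that, for each $j\ne l$, the function $f=\Theta\tilde x$ has $f_j=f_l$ on a nonempty relatively open part of the corresponding face. Then $f_j-f_l=c_{jl}(f^0_j-f^0_l)$ for some constants $c_{jl}$. Summing around triples of classes, and using that $f^0$ maps onto $\mathbb R^k_0$, shows that the $c_{jl}$ are all equal. Hence $\Theta$ is a multiple of $\Theta_0$. Note also that every face meets $B$ in such a part.

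(a) Let $\mathcal E(\Theta_i)\to0$, so that eventually $\Theta_i\ne0$. Along a subsequence, $\Theta_i/|\Theta_i|$ converges to some $\Theta_*$, and by (R3) the classifiers converge to the Bayes rule almost everywhere on $B$. The limit satisfies $f^*_j\ge f^*_l$ on $\bar D_j\cap B$. By rigidity, $\Theta_*=\Theta_0/|\Theta_0|$, which proves the claim.

(b) For each pair $j<l$, take a small ball in $B$, centered on the face, in which $j$ and $l$ are the two leading classes by a fixed gap. Use coordinates $(t,w)$ with $t=f^0_j-f^0_l$. In this ball $|g_j-g_l|\ge c|t|$. Also

$$f^\theta_j-f^\theta_l=(1+O(|\theta|))\,t+\beta_{jl}(w),$$

where $\beta_{jl}$ is the restriction of $(\theta\tilde x)_j-(\theta\tilde x)_l$ to the face. Integrate $|t|$ between the true and the perturbed boundary. This gives $R_0(\theta)-R^*\ge c\sum_{j<l}\int\beta_{jl}^2$, with integrals over fixed disks in the faces. By rigidity, this quadratic form is positive definite on $\mathcal T$. The upper bound follows from Lemma A.1, because $R_0$ is minimized at 0.

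(c) In the coordinates $(v,t,z)$ of the previous proof, the strongest competitor of $y$ depends only on $v$. Thus $\dot M_0$ is continuous in $t$, and dominated convergence gives the density. If $\theta^T\Sigma\theta=0$, then every $\beta_{jl}$ vanishes on the face within $B$, so $\theta=0$. ∎

For a truncated loss, Lemmas A.1 and A.2 give

$$\bar S(h)=-h^2\mu a+O(h^3),\qquad|PS_{\theta,h}-\bar S(h)|\le Kh|\theta|.\tag{A.2}$$

We use two maximal inequalities. A class $\mathcal F$ with envelope $G$ is of *VC type* if, for every finitely supported probability measure $Q'$ and every $\epsilon\le1$, its $L_2(Q')$ covering number at radius $\epsilon\|G\|_{Q',2}$ is at most $(A_0/\epsilon)^{v_0}$, where $A_0\ge e$. For such a class,

$$E\sup_{\phi\in\mathcal F}\sqrt n\,|(P_n-P)\phi|\le K\|G\|_{P,2}\tag{A.3}$$

(van der Vaart and Wellner 1996, thm. 2.14.1). If $\sup_{\mathcal F}P\phi^2\le\sigma^2\le PG^2$, the left side is also at most

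$$K\Big\{\sigma\Lambda^{1/2}+n^{-1/2}\Lambda\,\big\|\max_iG(x_i,y_i)\big\|_2\Big\},\qquad\Lambda=\log\frac{A_0\|G\|_{P,2}}\sigma\tag{A.4}$$

(Chernozhukov, Chetverikov, and Kato 2014, cor. 5.1). Here $K$ depends only on $A_0$ and $v_0$. Our classes are jointly Borel in the data and a Euclidean parameter, so measurability causes no difficulty.

Put $\omega(t)=K\,1\{t\le1-s\}+K\ell(t/2)$ for a truncated loss, and $\omega(t)=K\,1\{t\le1\}$ for the projection loss. This function is bounded, integrable, and nonincreasing on $[0,\infty)$. For large $K$, the quantity $\omega(|m|)$ dominates $|L-1\{m\le0\}|$, $|\nabla_uL|$, and $|m|\kappa(m)$. For a truncated loss this uses $t\kappa(t)\le2\ell(t/2)$ for $t>0$.

**Lemma A.3.**

a. The suprema of $|(P_n-P)L(\Theta\tilde x,y)|$ over all $\Theta$, and of $|(P_n-P)S_{\theta,h}|$ over $|\theta|\le r$ and $h>0$, are $O_P(n^{-1/2})$.

b. Let $|\theta_*|,\delta\le r/2$. With suprema over $|\theta-\theta_*|\le\delta$ and $0<h\le\delta$,
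$$E\sup|(P_n-P)(L_{\theta,h}-L_{\theta_*,0})|+E\sup|(P_n-P)S_{\theta,h}|\le K\sqrt{\delta/n},$$
and $E\sup P_n\omega(|M_\theta|/h)\le K\delta$.

c. For each $\gamma>0$, uniformly in $|\theta|,h\le r/4$,
$$|(P_n-P)(L_{\theta,h}-L_{0,0})|\le\gamma(|\theta|^2+h^2)+O_P(n^{-2/3}).$$

d. Let $\delta\to0$ with $\delta\ge n^{-1/3}$, and fix $0<\eta_1<\eta_2$ and $\epsilon\le1/2$. With the supremum over $|\theta|\le\epsilon\delta$ and $h,h'\in[\eta_1\delta,\eta_2\delta]$ satisfying $|h-h'|\le\epsilon\delta$,
$$\limsup_nE\sup\sqrt{n/\delta}\,|(P_n-P)(S_{\theta,h}-S_{0,h'})|\le K\sqrt{\epsilon\log(1/\epsilon)}.$$
Here $K$ may depend on $\eta_1$ and $\eta_2$.

e. If $h\to0$ and $nh\to\infty$, then $\sqrt{n/h}\,(P_n-P)S_{0,h}$ converges in law to $N(0,\Sigma\int\kappa^2)$.

*Proof.* The losses and the functions $\kappa(M_\theta/h)$ are obtained from finite-dimensional linear spaces by boundedly many maxima, minima, and fixed monotone transformations. For $\kappa$, note that it is the minimum of a nondecreasing and a nonincreasing function. These classes are therefore VC-subgraph (van der Vaart and Wellner 1996, lemmas 2.6.15 and 2.6.18). The same is true after subtracting a fixed function, and such classes are of VC type for any envelope.

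The coordinates of the scores are finite sums of products of these functions, indicators of polyhedra, and fixed functions bounded by $K|\tilde x|$. They are of VC type for the corresponding product envelopes. Part a now follows from (A.3).

We use the following consequence of (R1) and (R2). On the shell $N-1\le|\tilde x|<N$, each difference $f^\theta_j-f^\theta_l$ has a subdensity bounded by $Ke^{-N/K}$. So does each pair of linearly independent differences.

In part b, all the functions are dominated by a constant multiple of

$$G_\delta=|\tilde x|\,\omega\big((|M_{\theta_*}|/\delta-2|\tilde x|)_+\big).$$

Since $\int\omega((|t|/\delta-2N)_+)\,dt\le KN\delta$, summing over shells gives $PG_\delta^q\le K\delta$ for $q=1,2,3$. This and (A.3) prove part b.

Part c is the argument of Kim and Pollard (1990, lemma 4.1). Apply part b on dyadic shells of radius $\delta=2^in^{-1/3}$ in $\max(|\theta|,h)$. The probability that the deviation exceeds $\gamma(|\theta|^2+h^2)+Tn^{-2/3}$ somewhere is at most $K/T+K\sum_{i\ge1}2^{i/2}/(\gamma4^{i-1}+T)$. This tends to 0 as $T\to\infty$.

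For part d, first take a truncated loss. On shell $N$, passing from 0 to $\theta$ changes each difference $f_j-f_l$ by at most $2N|\theta|$. The strongest competitor can therefore change only where some difference is at most $2N|\theta|$ in absolute value. Since $\int(1+|t|)\,|d\kappa(t)|<\infty$, we also have

$$\int\sup_{|w|\le2N|\theta|}\Big|\kappa\Big(\frac{t+w}h\Big)-\kappa\Big(\frac th\Big)\Big|\,dt\le KN|\theta|,\qquad\int\Big|\kappa\Big(\frac th\Big)-\kappa\Big(\frac t{h'}\Big)\Big|\,dt\le K|h-h'|.$$

Summing over shells gives $P|S_{\theta,h}-S_{0,h'}|^2\le K\epsilon\delta$.

By (3), the score of the projection loss agrees almost everywhere with that of $T_{-1}/2$ unless the three leading coordinates of $f^\theta$ lie within $h$ of each other. That event contributes $O(h^2)$ to second moments, so the same bound holds for large $n$.

Now apply (A.4) with $\sigma^2=K\epsilon\delta$ and envelope $K(G_{(1+\eta_2)\delta}+\sqrt\delta)$. The second term is negligible, because $\|\max_i|\tilde x_i|\|_2\le K\log n$. This proves part d.

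For part e, Lemma A.2c and the comparison just made give $h^{-1}PS_{0,h}S_{0,h}^T\to\Sigma\int\kappa^2$. Also $PS_{0,h}=O(h^2)$ and $P|S_{0,h}|^3\le Kh$. Lyapunov's theorem applies. ∎

**Lemma A.4.** With probability tending to 1, every critical point $(\theta,h)$ with $|\theta|\le r$, for every $C>0$, satisfies

$$|P_nS_{\theta,h}-\lambda(\theta_W,0)/h|\le K(\log n)/n.\tag{A.5}$$

For a truncated loss it also satisfies

$$\lambda/h^2\le P_n\omega(|M_\theta|/h),\qquad|P_nS_{\theta,h}|\le K\min(h,1)|\theta|+K(\log n)/n.\tag{A.6}$$

*Proof.* We may assume that $\max_i|\tilde x_i|\le K\log n$ and $P_n|\tilde x|\le K$. Criticality means that

$$\lambda(W,0)+n^{-1}\sum_i\zeta_i\tilde x_i^T=0,\tag{A.7}$$

where $\zeta_i$ is a subgradient of $A(\cdot,y_i)$ minus a subgradient of $(A(\cdot,y_i)-1)_+$, both at $f(x_i)$. The $\zeta_i$ are bounded.

We have $\zeta_i=\nabla_uL$ unless one of finitely many nonzero linear functionals of $f(x_i)$ takes a value in a fixed countable set. For a truncated loss these functionals are the differences $f_j-f_l$, and the set consists of 0, $s$, and the kinks of $\ell$. Since $f^\theta$ is onto, each functional is a nonconstant affine function of $x$.

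Almost surely, no nonconstant affine function takes values in the countable set at $d+2$ sample points. Indeed, once the values are fixed, the first $d+1$ points determine the function, and the last point must then lie on a given hyperplane. The number of exceptional indices is therefore bounded by a constant. Projecting (A.7) onto $\mathcal T$ gives (A.5).

For a truncated loss, take the inner product of (A.7) with $\Theta$. This gives $\lambda|W|^2=-n^{-1}\sum_i\langle\zeta_i,f(x_i)\rangle$. Let $m_i=m(f(x_i),y_i)$. Restrict the two convex functions to the ray through $f(x_i)$, along which $m$ is linear. We see that $-\langle\zeta_i,f(x_i)\rangle$ is 0 if $m_i<s$, is bounded if $s\le m_i\le0$, and is at most $m_i\kappa(m_i)$ if $m_i>0$. Since $|W|\ge1/h$, the first part of (A.6) follows.

In particular, $\lambda/h\le Kh$. Equation (A.7) also gives $\lambda/h\le\lambda|W|\le K$. Inserting these two bounds in (A.5) proves the second part. ∎

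**Lemma A.5.** Let $L$ be the projection loss or a truncated loss with $F(0)\le1/k$, and let $\lambda\to0$. With probability tending to 1 a global minimizer exists, and $(\hat\theta,\hat h)\to(0,0)$ in probability.

*Proof.* In both cases we can write $L(u,y)=1-\pi_y(u)$, where $\pi\ge0$, $\sum_y\pi_y\le1$, and the predicted class has the largest weight. For a truncated loss this follows from (2). With $g_*=\max_jg_j$ and $\pi=\pi(f(x))$,

$$PL-R^*=\int\Big\{g_*\Big(1-\sum_y\pi_y\Big)+\sum_y(g_*-g_y)\pi_y\Big\}dx\ \ge\ \mathcal E(\Theta)/k.\tag{A.8}$$

Consider all $\Theta$ whose normalized objective is within $1/n$ of the infimum. Comparison with $(0,\lambda^{1/4})$ and Lemma A.3a give $PL-R^*=o_P(1)$, uniformly over this set. By (A.8) and Lemma A.2a, $\theta\to0$ uniformly over the set. The penalty bounds $|W|$, and $|\Theta|\le K|W|$ when $|\theta|\le r$. The set is thus compact, and the minimum is attained.

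Next, $|R_h(\theta)-R_h(0)|\le K|\theta|$, and $R_h(0)$ is continuous in $h$ on $(0,\infty]$. It exceeds $R^*$ throughout that range, because $\pi_y(0)\le1/k$ makes the integrand in (A.8) positive almost everywhere near the center of $B$. Hence $\hat h\to0$. ∎

### Proof of Proposition 2

Choose distinct points $x^{(0)},x^{(1)},x^{(2)}$ on the face between classes 1 and 2, none of them the center of $B$, at which all other coordinates of $f^0$ are strictly smaller. Support $\varphi_i$ in a small ball about $x^{(i)}$. For $i=1,2$, take $\varphi_i$ positive exactly on the half of the open ball that lies in $D_1$. Conditions (R1)–(R3) then persist, with a smaller $B$. Up to normalization, $a$ and $\bar S(h)$ are affine in $(c_0,c_1,c_2)$.

Let $\chi$ be the density of $t=f^0_1-f^0_2$ under $\varphi_0\,dx$, and choose $\varphi_0$ with $\chi'(0)\ne0$. The coefficient of $c_0$ in $\langle a,(0,e_1)\rangle$ is $-2\chi'(0)$. So $a=0$ only on a null set.

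Let $\Delta(x)\in\mathcal T$ be the gradient of $f^\theta_1(x)-f^\theta_2(x)$ in $\theta$. The functions $x\mapsto\langle\Delta(x),\theta\rangle$ include all affine functions on the hyperplane $t=0$. Hence $\Delta(x^{(1)})$ and $\Delta(x^{(2)})$ are linearly independent. For $i=1,2$, the coefficient of $c_i$ in $\bar S(h)$ is

$$v_i(h)=\int\varphi_i(x)\,\kappa(t(x)/h)\,\Delta(x)\,dx.$$

Because $\kappa(0+)>0$ and $\Delta$ is affine, $v_i(h)$ is a positive multiple of the value of $\Delta$ at a point of the $i$th ball. If the balls are small, then $v_1(h)$ and $v_2(h)$ are independent for all $h\in(0,\infty]$.

All terms of $\bar S(h)$ are locally Lipschitz in $h$, by the bound on $\int|\kappa(t/h)-\kappa(t/h')|\,dt$ above. For fixed $c_0$, the pairs $(c_1,c_2)$ that solve $\bar S(h)=0$ for some $h$ therefore lie on a locally Lipschitz curve, apart from at most one point for $h=\infty$. They form a null set. ∎

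### Proof of Theorem 1

Put $\delta=n^{-1/3}$.

*Part a.* By Lemma A.2, it suffices to bound the probability that $\mathcal A_n$ contains a point $(\theta,h)$ with $|\theta|\le\epsilon\delta$, where $\epsilon\le1/2$. Every such point is critical. By (A.2) and (A.6), we may assume that

$$|\bar S(h)+(P_n-P)S_{\theta,h}|\le K\epsilon\delta h+K(\log n)/n.\tag{A.9}$$

Since $\mu a\ne0$, we can fix $h_0\le r/4$ such that $|\bar S(h)|\ge ch^2$ for $h\le h_0$. Let $\beta>0$ be arbitrary. We treat four ranges of $h$.

*Step 1: $h\ge h_0$.* By dominated convergence, $PS_{\theta,h}\to\bar S(h_*)$ as $(\theta,h)\to(0,h_*)$, for each $h_*\in[h_0,\infty]$. Genericity and compactness give $|PS_{\theta,h}|\ge c$ for all $h\ge h_0$ and all small $\theta$. By Lemma A.3a and (A.6), there is $r'>0$ such that, with probability tending to 1, no critical point has $h\ge h_0$ and $|\theta|\le r'$. This step holds for any $h_0>0$ and does not use $\mu\ne0$.

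*Step 2: $\eta_2\delta\le h\le h_0$.* For large $\eta_2$ and $n$, (A.9) forces $|(P_n-P)S_{\theta,h}|\ge ch^2/2$. By Lemma A.3b and Markov's inequality, this happens for some $h\in[2^i\eta_2\delta,2^{i+1}\eta_2\delta]$ with probability at most $K(2^i\eta_2)^{-3/2}$. Fix $\eta_2$ so that the sum over $i\ge0$ is below $\beta$.

*Step 3: $h\le\eta_1\delta$, where $\epsilon\le\eta_1\le1$.* If $C\le\bar C$, then (A.6) gives

$$P_n\omega(|M_\theta|/h)\ge\lambda/h^2\ge\delta/(\bar C\eta_1^2).$$

By Lemma A.3b, this has probability at most $K\bar C\eta_1^2$.

It remains to treat global minimizers. For $0\le t\le1$, let $\theta_t=(0,t\delta e_1)$ and

$$Z_n(t)=\delta^{-2}P_n(L_{\theta_t,0}-L_{0,0}).$$

Almost everywhere, the summand is supported on the slab $-t\delta<m(f^0(x),1)<0$. There it equals $1\{y=j\}-1\{y=1\}$, where $j$ is the Bayes class. Increments over disjoint intervals have disjoint supports. The increment from $t$ to $t'$ has second moment $\{\sigma^2(t'-t)+o(1)\}\delta$, with $\sigma>0$ by (R3).

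By Lyapunov's theorem and Lemma A.2b, the finite-dimensional laws of $Z_n$ converge to those of $\sigma\mathbb B(t)+ct^2$, where $\mathbb B$ is Brownian motion. This process almost surely takes negative values in $(0,1]$. Hence there are a finite set $I\subset(0,1]$ and $\gamma>0$ such that

$$\limsup_nP\Big(\min_{t\in I}Z_n(t)\ge-\gamma\Big)\le\beta.$$

The penalty at $(\theta_t,h)$ is no larger than the penalty at $(\theta,h)$. A global minimizer therefore has $\delta^{-2}P_n(L_{\theta_t,h}-L_{\theta,h})\ge0$ for all $t\in I$. Compare this quantity with $Z_n(t)$.

- By (A.1) and Lemma A.2b, the population parts differ by at most $K\delta^{-2}(h\delta+|\theta|^2)\le K\eta_1$.
- By Lemma A.3b with centers $\theta_t$ and 0, the expected supremum of the difference of the centered parts is at most $K\sqrt{\eta_1}$.

The limiting probability of such a minimizer is thus at most $\beta+K|I|\sqrt{\eta_1}/\gamma$. Fix $\eta_1$ so that the total for this step is below $2\beta$.

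*Step 4: $\eta_1\delta\le h\le\eta_2\delta$.* We use the classical covering argument for showing that a Gaussian process misses a point. Put $U_n(\eta)=\delta^{-2}P_nS_{0,\eta\delta}$. By (A.2) and Lemma A.3e,

$$U_n(\eta)\to N\Big(-\eta^2\mu a,\ \eta\,\Sigma\int\kappa^2\Big)\quad\text{in law}.$$

These $p$-dimensional limits have densities bounded uniformly over $\eta\in[\eta_1,\eta_2]$. Take a grid of mesh $\epsilon$ in this interval, with at most $K/\epsilon$ points. If $\eta$ is the grid point nearest $h/\delta$, then (A.2) and (A.9) give

$$|U_n(\eta)|\le K\epsilon+o(1)+\Omega_n,$$

where $\Omega_n$ is the supremum in Lemma A.3d. For small $\epsilon$ and large $n$, either $\Omega_n>\epsilon^{2/5}$, or $|U_n(\eta)|\le2\epsilon^{2/5}$ at some grid point. The limiting probability is at most

$$K\epsilon^{1/10}\sqrt{\log(1/\epsilon)}+K\epsilon^{2p/5-1}.$$

This tends to 0 with $\epsilon$, because $p\ge3$. Since $\beta$ was arbitrary, part a follows.

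*Part b.* By Proposition 1, $\mu>0$, and by (R3), $\rho(0;0)>0$. Hence (A.1) gives $R_h(\theta)-R^*\ge ch$ near $(0,0)$. Lemma A.5 places $(\hat\theta,\hat h)$ in this neighborhood. Since $\lambda=O(\delta^3)$, comparison with $(0,\delta)$ and Lemma A.3a give

$$c\hat h\le\lambda/(2\delta^2)+K\delta+O_P(n^{-1/2})=O_P(\delta).$$

Now compare with $(0,\hat h)$, whose penalty is no larger. By (A.1) and Lemmas A.2b and A.3c,

$$c|\hat\theta|^2-K\hat h|\hat\theta|\le\gamma(|\hat\theta|^2+2\hat h^2)+O_P(\delta^2).$$

Taking $\gamma<c$ gives $|\hat\theta|=O_P(\delta)$. Lemma A.2b completes the proof. ∎

### Proof of Theorem 2

Take equiprobable Gaussian classes with identity covariance and affinely independent means. As the means approach each other, $R^*\to1-1/k>1-F(0)$. A small perturbation from Proposition 2 then gives a problem of the required kind.

Comparison with $\Theta=0$ shows that every global minimizer has $P_nL\le1-F(0)$. By Lemma A.3a, with probability tending to 1, all of them have $PL\le R^*-c$. For $|\theta|\le r$ and $h\le1$, (A.1) gives $R_h(\theta)\ge R^*-Kh$. A minimizer with $|\theta|\le r$ must therefore have $h\ge h_0$, for a fixed $h_0>0$. Step 1 above excludes such minimizers with $|\theta|\le r'$. Lemma A.2a now gives the result. ∎

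### Proof of Theorem 3

Put $\delta=\lambda^{1/4}$, so that $\delta\to0$ and $n\delta^3\to\infty$. By Lemmas A.1 and A.2, near $(0,0)$,

$$R_h(\theta)-R^*\ge c|\theta|^2+ch^2-Kh^2|\theta|\ge\tfrac c2(|\theta|^2+h^2).$$

Use Lemma A.5, compare with $(0,\delta)$, and apply Lemma A.3c with small $\gamma$. This gives

$$\delta^4/(2\hat h^2)+c(|\hat\theta|^2+\hat h^2)\le K\delta^2+o_P(\delta^2).$$

With probability tending to 1, therefore, $|\hat\theta|\le K\delta$ and $\delta/K\le\hat h\le K\delta$.

Now $PS_{\theta,h}=-h\{V\theta+o(|\theta|)+O(h^2)\}$ and $\lambda/\hat h^2=o_P(1)$. So (A.5) becomes

$$\{V+o_P(1)\}\hat\theta=\hat h^{-1}(P_n-P)S_{\hat\theta,\hat h}+O_P\Big(\delta^2+\frac{\log n}{n\delta}\Big).\tag{A.10}$$

By Lemma A.3b, $|\hat\theta|=O_P(\delta^2+(n\delta)^{-1/2})$. With Lemma A.2b, this is the stated risk bound.

In particular, $\hat\theta=o_P(\delta)$. By Lemmas A.1 and A.3c, uniformly for $\eta$ in compact subsets of $(0,\infty)$,

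$$\delta^{-2}\{Q(\hat\theta,\eta\delta)-P_nL_{0,0}\}=\frac1{2\eta^2}+c_*\eta^2+o_P(1).$$

Hence $\hat h/\delta\to\eta_0=(2c_*)^{-1/4}$ in probability.

By Lemma A.3d, we may replace $S_{\hat\theta,\hat h}$ in (A.10) by $S_{0,\eta_0\delta}$, at a cost of $o_P((n\delta)^{-1/2})$. The condition $n^{1/5}C\to\infty$ says that $n\delta^5\to0$, so the remainder in (A.10) is also $o_P((n\delta)^{-1/2})$. Lemma A.3e, with $\int\kappa^2=1/2$, gives the normal limit. ∎

### Proof of Corollary 1

Rescaling the axes of the loss only rescales $\Theta$ and $C$. Thus b implies a, by (3) and Theorem 3.

Suppose that b fails. If $F(0)>1/k$, then a fails by Theorem 2. Otherwise $\mu>0$ by Proposition 1. A generic problem exists by Proposition 2, and a fails on it by Theorem 1a. ∎
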